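\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\algname}[1]{\textsf{#1}}

\title{\bf Individual Geometries and Worst-Case Losses:\\ The Optimal Acceleration in Agnostic Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agnostic Federated Learning minimizes the largest of $n$ client losses. Accelerated methods for this problem measure all clients in one common norm. When every loss is smooth in its \emph{own} Euclidean norm, their guarantee after $N$ rounds degrades to $\mathcal{O}(n/N^2)$, while methods that use no norm achieve $\mathcal{O}(1/N)$. We introduce \algname{MetricMix}, an algorithm that learns a mixture of the clients' inner products, and prove that the optimal error is $\Theta(\min\{1/N,\log(en)/N^2\})$. If the losses are nonnegative and each has condition number $\kappa$ in its own norm, we prove that relative accuracy $\delta$ takes $\min\{\kappa,\sqrt{\kappa/\delta}\}$ rounds, up to logarithms, when clients are many. In particular, the accelerated linear rate available for the average loss is impossible for the worst loss. Both lower bounds hold for all randomized first-order algorithms.
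\end{abstract}

\tableofcontents

\section{Introduction}

In Federated Learning (FL), $n$ clients hold losses $f_1,\ldots,f_n$, and a server seeks a model in a convex compact set $X\subset\R^d$. The standard objective is
\begin{equation}\label{eq:erm}\tag{ERM}
\min_{x\in X}\ \frac1n\sum_{i=1}^n f_i(x).
\end{equation}
A model that is good on average can be poor for some clients. \emph{Agnostic} FL \cite{mohri} therefore solves
\begin{equation}\label{eq:afl}\tag{AFL}
F^\star\eqdef\min_{x\in X}\Big[F(x)\eqdef\max_{i\in[n]}f_i(x)\Big].
\end{equation}

Clients may use different features, or scale them differently, so that their losses are curved in different directions. We describe client $i$ by a matrix $M_i\succeq0$ such that $f_i$ is $1$-smooth for $\|x\|_i^2\eqdef x^\top M_ix$. Let $S$ bound the squared diameter of $X$ in each of these seminorms. Then any single loss can be minimized with error $\mathcal{O}(S/N^2)$ using $N$ gradients.

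Yi, Condat and Richt\'arik \cite{scafflix} showed how to exploit such individual information for \eqref{eq:erm}. The analysis of their algorithm \algname{Scafflix} gives every client its own inner product, a multiple of the standard one, and the server works with the average of these inner products. The resulting complexity depends on how well each client is conditioned, and not on how the clients compare with one another. The same principle applies to matrices: in the metric $\frac1n\sum_iM_i$, problem \eqref{eq:erm} is solved with error $\mathcal{O}(S/N^2)$.

For \eqref{eq:afl}, the weights of the clients are not known in advance, and no fixed metric is suitable. For example, let $X=[-1,1]^n$ and $\|x\|_i=|x_i|$, so that $S=4$. If $M\succeq M_i$ for all $i$, averaging over the vertices shows that the squared $M$-diameter of $X$ is at least $4\operatorname{tr}M\geq nS$. Accordingly, the known accelerated methods \cite{nesterov,lanzhang,doikov} only guarantee $\mathcal{O}(nS/N^2)$. The known affine-invariant guarantee is $\mathcal{O}(S/N)$ \cite{vladarean}.

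Lan and Zhang \cite{lanzhang} asked whether risk-averse problems can be solved in as few rounds as \eqref{eq:erm}, and proved that they can when all clients share a norm. This leaves the following question:
\begin{quote}\em
How much acceleration is possible for the worst-case loss when every client is well behaved only in its own geometry?
\end{quote}

We answer it by turning the fixed average of inner products of \cite{scafflix} into a mixture that is learned during the run, and by proving matching lower bounds. Table~\ref{tab} summarizes the results. In the convex case, individual geometries multiply the number of rounds by exactly $\Theta(\sqrt{\log(en)})$, until the non-accelerated rate takes over. In the strongly convex case, they rule out accelerated linear convergence.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& \eqref{eq:erm} & \eqref{eq:afl}, known methods & \eqref{eq:afl}, this paper\\
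\midrule
Convex: error & $\frac{S}{N^2}$ & $S\min\{\frac1N,\frac{n}{N^2}\}$ & $\Theta\big(S\min\{\frac1N,\frac{\log(en)}{N^2}\}\big)$\\[4pt]
$\kappa$-conditioned: rounds & $\sqrt\kappa\log\frac1\delta$ & $\kappa\log\frac1\delta$ & $\widetilde\Theta\big(\min\{\kappa,\sqrt{\kappa/\delta}\}\big)$\\
\bottomrule
\end{tabular}
\caption{Error after $N$ rounds, and number of rounds to reach relative accuracy $\delta$. The second row omits logarithms of the initial gap. Its last entry hides logarithms of $n$ and $1/\delta$, and its lower bound uses $\kappa^{\mathcal{O}(\log\log\kappa)}$ clients.}\label{tab}
\end{table}

\section{Related work}

\subsection{Minimax and fully composite optimization}

Nesterov \cite[Section 2.3]{nesterov} accelerated the minimization of a maximum of smooth functions by linearizing the components and keeping the maximum in the subproblem. This approach extends to general outer functions \cite{doikov} and to risk-averse distributed optimization \cite{lanzhang}. All these results use one norm. Applied in the metric $\sum_iM_i$, \cite[Theorem 3.1]{lanzhang} gives the error $2nS/(N(N+1))$.

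Methods of Frank--Wolfe type \cite{doikov,vladarean} need no norm. In our setting, \cite[Theorem 3.1]{vladarean} gives the error $2S/(N+1)$. The accelerated method of the same paper gives up affine invariance. Some structure is indeed necessary: for a single function smooth in the $\ell_\infty$ norm, the rate $1/N$ is optimal up to a logarithm \cite{guzman}. Recent work on agnostic FL also reduces the cost of each round by compression \cite{bai}, which we do not address.

\subsection{Individualized metrics}

Three earlier ideas are close to ours.

a) Individual inner products for sums. Besides \cite{scafflix}, client-specific smoothness matrices are used in \cite{safaryan} to improve compression.

b) Individual curvatures inside a maximum or in constraints. The moving balls and multiproximal methods \cite{balls,multiprox} use one constant per component, without acceleration. Doikov and Nesterov \cite[Theorem 3]{doikov} obtain a non-accelerated linear rate governed by the largest individual condition number. Their argument carries over to individual matrices, and we show that it is then essentially optimal at high accuracy.

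c) Quadratics weighted by a point of the simplex. Our Lyapunov function combines such a quadratic with an entropy, as does Sherman's area-convex regularizer \cite{sherman}, which yields a $1/N$ rate for bilinear box--simplex games. Our weights follow the multiplicative weights rule \cite{mwu}. They are driven by the movement of the iterates, and not by the losses.

\section{Proposed algorithm \algname{MetricMix} and convergence analysis}

Let $D_f(x,y)\eqdef f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

\begin{assumption}[Individual smoothness]\label{ass1}
For every $i\in[n]$, $f_i:\R^d\to\R$ is differentiable and $0\leq D_{f_i}(x,y)\leq\frac12\|x-y\|_i^2$ for all $x,y$. Moreover, $S>0$ and $\|x-y\|_i^2\leq S$ for all $x,y\in X$.
\end{assumption}

The server knows $X$, $S$ and the $M_i$. Diagonal matrices cost one extra vector per client, sent once. In one \emph{round}, the server sends a point of $\R^d$ to every client, which returns the value and the gradient of its loss there. The points may differ between clients. After the last round, the server outputs $\hat x\in X$. As in \cite{nesterov,doikov}, computations that do not call the $f_i$ are not counted.

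For the upper bound we treat a more general objective. Let $\Lambda$ be a nonempty closed subset of the probability simplex $\Delta_n$, let $\Phi(u)\eqdef\max_{\lambda\in\Lambda}\langle\lambda,u\rangle$, and let $F\eqdef\Phi(f_1,\ldots,f_n)$. Problem \eqref{eq:afl} is the case $\Lambda=\Delta_n$. We denote by $x^\star$ a minimizer of $F$ on $X$ and by $F^\star$ its value.

\algname{MetricMix}, shown as Algorithm~\ref{alg}, is the three-sequence accelerated method of \cite{auslender} with a variable metric. A client gains weight whenever the last step was long in its norm.

\begin{algorithm}[t]
\caption{\algname{MetricMix}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x^0=z^0\in X$; weights $p^0\in\Delta_n$ with positive entries
\FOR{$t=0,1,\ldots$}
\STATE $\theta_t\eqdef\frac{2}{t+2}$, \quad $y^t\eqdef(1-\theta_t)x^t+\theta_tz^t$
\STATE every client returns $\ell_i^t(\cdot)\eqdef f_i(y^t)+\langle\nabla f_i(y^t),\cdot-y^t\rangle$ \hfill $\diamond$ {\small one round}
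\STATE $z^{t+1}\in\argmin_{z\in X}\big\{(t+1)\,\Phi\big(\ell^t(z)\big)+\frac52\sum_ip_i^t\|z-z^t\|_i^2\big\}$ \hfill $\diamond$ {\small step in the mixed metric}
\STATE $x^{t+1}\eqdef(1-\theta_t)x^t+\theta_tz^{t+1}$
\STATE $r_i^t\eqdef\|z^{t+1}-z^t\|_i^2/S$, \quad $\bar r^t\eqdef\sum_ip_i^tr_i^t$
\STATE $p_i^{t+1}\eqdef p_i^t\,(1+r_i^t/2)/(1+\bar r^t/2)$ \hfill $\diamond$ {\small update of the metric}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[accelerated convergence]\label{th:upper}
Suppose that Assumption~\ref{ass1} holds. For $\lambda\in\Lambda$ and $t\geq0$, define
\[
\Psi^t(\lambda)\eqdef\frac{t(t+1)}2\Big(\sum_{i=1}^n\lambda_if_i(x^t)-F^\star\Big)+\frac52\sum_{i=1}^np_i^t\|z^t-x^\star\|_i^2+\frac{5S}2\KL(\lambda\,\|\,p^t),
\]
where $\KL(\lambda\|p)\eqdef\sum_i\lambda_i\ln(\lambda_i/p_i)$. Then $\Psi^{t+1}(\lambda)\leq\Psi^t(\lambda)$. Consequently, for every $N\geq1$,
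\begin{equation}\label{eq:rate}
F(x^N)-F^\star\leq\frac{5S(1+\mathcal K)}{N(N+1)},\qquad\text{where }\ \mathcal K\eqdef\max_{\lambda\in\Lambda}\KL(\lambda\,\|\,p^0).
\end{equation}
\end{theorem}

With uniform $p^0$, we have $\mathcal K=0$ for \eqref{eq:erm}, $\mathcal K=\ln(n/k)$ for the average of the $k$ largest losses, and $\mathcal K=\ln n$ for \eqref{eq:afl}. The algorithm and the bound are affine-invariant.

The result is compatible with the $\ell_\infty$ barrier of \cite{guzman}. Treating $\max_i\|\cdot\|_i$ as a common norm requires a bound on $\sum_t\max_ir_i^t$. Since every loss is linearized separately, we only need to control $\max_i\sum_tr_i^t$, which is what the weights do.

The bound also quantifies the effect of explicit personalization \cite{flix,scafflix}. Replacing $f_i$ by $f_i(\alpha_i\,\cdot+(1-\alpha_i)x_i^\star)$, where $x_i^\star$ is a local model, replaces $M_i$ by $\alpha_i^2M_i$. Accuracy $\epsilon$ for the worst personalized loss is thus reached in $\mathcal{O}\big(1+\max_i\alpha_i\sqrt{S\ln(en)/\epsilon}\big)$ rounds.

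From now on, $F=\max_if_i$. We turn to individual condition numbers.

\begin{assumption}[Individual conditioning]\label{ass2}
There is $\kappa\geq1$ such that $D_{f_i}(x,y)\geq\frac1{2\kappa}\|x-y\|_i^2$ for all $i,x,y$. The $f_i$ are nonnegative on $X$, and $F^\star>0$.
\end{assumption}

\begin{corollary}[relative accuracy]\label{cor}
Suppose that Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $\delta\in(0,1]$ and $\Gamma\eqdef F(x^0)/F^\star$. A point $\hat x\in X$ with $F(\hat x)\leq(1+\delta)F^\star$ can be found in
\[
\mathcal{O}\Big(\min\Big\{\sqrt{\kappa\ln(en)}\,\big(\delta^{-1/2}+\ln\Gamma\big),\ \kappa\ln(e\Gamma/\delta)\Big\}\Big)
\]
rounds. The first bound is attained by restarting \algname{MetricMix}.
\end{corollary}

\section{Lower bounds}

The next two theorems apply to all randomized algorithms. There is no span assumption, and queries may be client-specific and lie outside $X$. Probabilities are over the instance and the algorithm.

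\begin{theorem}[the logarithm is necessary]\label{th:lower}
There is a universal constant $c_0>0$ with the following property. For all $n,N\geq1$ and $S>0$, there exist a dimension $d$, a convex compact set $X$, diagonal matrices $M_i$, and a distribution over losses satisfying Assumption~\ref{ass1}, such that every $N$-round algorithm has, with probability at least $1/2$,
\[
F(\hat x)-F^\star\geq c_0\,S\min\Big\{\frac1N,\frac{\ln(en)}{N^2}\Big\}.
\]
\end{theorem}

Together with \eqref{eq:rate} and the bound $2S/(N+1)$, this determines the optimal error up to a universal constant, for all $n$ and $N$.

One might expect that the factor $\delta^{-1/2}$ in Corollary~\ref{cor} can be replaced by $\ln(1/\delta)$, as it can for \eqref{eq:erm}. This is false.

\begin{theorem}[no accelerated linear rate]\label{th:strong}
Let $\kappa\geq4$ and $\delta\in[1/\kappa,1]$, and let $a$ be an integer with $1\leq a\leq\kappa$. There exist $n\leq\kappa^{12a}$, a convex compact set $X$, diagonal matrices $M_i$, and a distribution over losses satisfying Assumptions~\ref{ass1} and~\ref{ass2}, with $\frac12\leq F\leq1+\frac\kappa4$ on $X$, such that every algorithm using
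\[
N<\Big\lfloor\tfrac1{18}\,\kappa^{-2^{-a}}\sqrt{\kappa/\delta}\Big\rfloor
\]
rounds has $F(\hat x)>(1+\delta)F^\star$ with probability at least $1/2$.
\end{theorem}

For $a=\lceil\log_2\log_2\kappa\rceil$ we have $\kappa^{-2^{-a}}\geq\frac12$, so $\Omega(\sqrt{\kappa/\delta})$ rounds are needed. The case $\delta=1/\kappa$ gives $\Omega(\kappa)$ for all smaller $\delta$ as well. Hence Corollary~\ref{cor} is tight up to logarithms. Taking $a$ constant shows that polynomially many clients already exclude every bound of the form $\kappa^{1-c}\operatorname{polylog}(n\kappa\Gamma/\delta)$ with $c>0$.

In both constructions, the variable contains a probability distribution $\nu$ over words, and a good solution must put most of its mass on a secret word that can only be learned one symbol at a time. In Theorem~\ref{th:lower}, an error-correcting code lets a single client add up the penalties of $J\approx\log n$ stages while its diameter stays bounded. This is the effect behind the Frank--Wolfe lower bound on the simplex \cite{jaggi}. Each stage is slowed down by a smoothed Nemirovski function with random directions, a standard device \cite{ny,guzman}; see also \cite{ws} for hiding directions from randomized algorithms. In Theorem~\ref{th:strong}, a hierarchy of clients prevents the algorithm from using the slack that strong convexity would otherwise provide.

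\section{Conclusion}

We have determined the number of first-order rounds needed to minimize the worst of $n$ losses with individual Euclidean geometries. Learning a mixture of the inner products restores the $1/N^2$ rate at the optimal price $\log n$, whereas accelerated linear convergence cannot be restored. Our lower bounds use very high dimension and count one oracle call per client and round. They do not cover protocols in which clients make many sequential calls between communications. Whether such local training helps for \eqref{eq:afl} remains open, as does the exact dependence on $n$ under Assumption~\ref{ass2} when clients are few.

\appendix

\section{Proof of Theorem~\ref{th:upper}}

Fix $\lambda\in\Lambda$ and $t\geq0$, and note that $r_i^t\in[0,1]$. We bound the change in each of the three terms of $\Psi^t(\lambda)$.

\paragraph{The losses.} Let $A_t\eqdef t(t+1)/2$. Then $A_{t+1}\theta_t=t+1$, $A_{t+1}(1-\theta_t)=A_t$ and $A_{t+1}\theta_t^2\leq2$. Since $x^{t+1}-y^t=\theta_t(z^{t+1}-z^t)$ and $\ell_i^t\leq f_i$, Assumption~\ref{ass1} gives
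\[
f_i(x^{t+1})\leq\ell_i^t(x^{t+1})+\tfrac{\theta_t^2}2Sr_i^t\leq(1-\theta_t)f_i(x^t)+\theta_t\ell_i^t(z^{t+1})+\tfrac{\theta_t^2}2Sr_i^t.
\]
With $G^t\eqdef A_t\big(\sum_i\lambda_if_i(x^t)-F^\star\big)$, it follows that
\begin{equation}\label{eq:a}
G^{t+1}-G^t\leq(t+1)\big(\Phi(\ell^t(z^{t+1}))-F^\star\big)+S\sum_i\lambda_ir_i^t.
\end{equation}

\paragraph{The distance.} Let $E^t\eqdef\sum_ip_i^t\|z^t-x^\star\|_i^2$. The function $\Phi\circ\ell^t$ is convex, and $\Phi(\ell^t(x^\star))\leq F^\star$ because $\Phi$ is monotone. The optimality condition of Step~5, tested at $x^\star$, yields
\[
(t+1)\big(\Phi(\ell^t(z^{t+1}))-F^\star\big)\leq\frac52\Big(E^t-\sum_ip_i^t\|z^{t+1}-x^\star\|_i^2-S\bar r^t\Big).
\]
Since $p_i^{t+1}\leq p_i^t(1+r_i^t/2)$ and $\|z^{t+1}-x^\star\|_i^2\leq S$, we have
\[
E^{t+1}\leq\sum_ip_i^t\|z^{t+1}-x^\star\|_i^2+\frac S2\bar r^t.
\]
Therefore,
\begin{equation}\label{eq:b}
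\frac52(E^{t+1}-E^t)\leq-(t+1)\big(\Phi(\ell^t(z^{t+1}))-F^\star\big)-\frac{5S}4\bar r^t.
\end{equation}

\paragraph{The entropy.} For $r\in[0,1]$, concavity gives $\frac25r\leq r\ln\frac32\leq\ln(1+\frac r2)\leq\frac r2$. Hence
\begin{align}
\frac{5S}2\big(\KL(\lambda\|p^{t+1})-\KL(\lambda\|p^t)\big)
&=\frac{5S}2\Big(\ln\big(1+\tfrac{\bar r^t}2\big)-\sum_i\lambda_i\ln\big(1+\tfrac{r_i^t}2\big)\Big)\notag\\
&\leq\frac{5S}4\bar r^t-S\sum_i\lambda_ir_i^t.\label{eq:c}
\end{align}

The right-hand sides of \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} sum to zero, so $\Psi^{t+1}(\lambda)\leq\Psi^t(\lambda)$. Thus $G^N\leq\Psi^N(\lambda)\leq\Psi^0(\lambda)\leq\frac52S(1+\mathcal K)$. Maximizing over $\lambda\in\Lambda$ proves \eqref{eq:rate}. \qed

\medskip
If the quadratic term is dropped from Step~5, then $\Phi(\ell^t(z^{t+1}))\leq F^\star$, and \eqref{eq:a} gives $G^N\leq NS$. This recovers the bound $2S/(N+1)$ of \cite{vladarean}.

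\section{Proof of Corollary~\ref{cor}}

Let $u\in X$. By Assumption~\ref{ass2}, for every $i$,
\[
0\leq f_i\Big(\frac{u+x^\star}2\Big)\leq\frac{f_i(u)+f_i(x^\star)}2-\frac1{8\kappa}\|u-x^\star\|_i^2\leq F(u)-\frac1{8\kappa}\|u-x^\star\|_i^2.
\]
So $x^\star$ belongs to $X_u\eqdef\{x\in X:\|x-u\|_i^2\leq8\kappa F(u)\text{ for all }i\}$, on which Assumption~\ref{ass1} holds with $S=32\kappa F(u)$. One round reveals $F(u)$. Running \algname{MetricMix} on $X_u$ from $u$ for $N$ rounds, with uniform $p^0$, gives a point $u^+$ with
\begin{equation}\label{eq:phase}
F(u^+)-F^\star\leq160\,\kappa\ln(en)\,F(u)/N^2.
\end{equation}
For $N=\lceil\sqrt{640\kappa\ln(en)}\rceil$, this implies $F(u^+)\leq F^\star+F(u)/4$. Start from $u=x^0$, and replace $u$ by $u^+$ as long as $F(u^+)\leq F(u)/2$. There are at most $\log_2\Gamma$ replacements. When the test fails, $F(u)<4F^\star$. A last run with $N=\lceil\sqrt{640\kappa\ln(en)/\delta}\rceil$ then has error at most $\delta F^\star$, by \eqref{eq:phase}. This proves the first bound.

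For the second bound we repeat the argument of \cite{doikov}. Let $u^+$ minimize the upper model $\max_i\{f_i(u)+\langle\nabla f_i(u),x-u\rangle+\frac12\|x-u\|_i^2\}$ over $x\in X$. At $x=u+(x^\star-u)/\kappa$, its $i$-th term is at most $(1-\frac1\kappa)f_i(u)+\frac1\kappa f_i(x^\star)$, by Assumption~\ref{ass2}. Hence $F(u^+)-F^\star\leq(1-\frac1\kappa)(F(u)-F^\star)$, and we iterate. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In both lower bounds, $\Sigma$ is a finite alphabet and $\Omega\eqdef\Sigma^J$ is the set of words $\omega=(\omega_1,\ldots,\omega_J)$. By convention, $\omega_0$ is one fixed symbol, the same for all words. The \emph{secret} $v$ is uniform in $\Omega$. Since the distribution of the instance does not depend on the algorithm, we may condition on the random seed and assume that the algorithm is deterministic.

\subsection{The instance}

Let $1\leq J\leq N$ be an integer, and set
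\[
\tau\eqdef\lceil N/J\rceil,\quad T\eqdef2\tau,\quad\rho\eqdef\frac1{64J},\quad\eta\eqdef\frac{\rho}{2T^2},\quad m\eqdef\frac{16}{\rho^2}=2^{16}J^2,\quad H\eqdef200J.
\]
By Hoeffding's inequality, a Hamming ball of radius $H/4$ contains at most a fraction $e^{-H/8}$ of $\{0,1\}^H$. A greedy choice thus gives $\Sigma\subset\{0,1\}^H$ with $|\Sigma|\geq e^{25J}$ whose elements pairwise differ in at least $H/4$ bits. We write $\sigma[h]$ for the $h$-th bit of $\sigma$.

There are $n_0\eqdef H2^J\leq400^J$ clients $i=(h,b)\in[H]\times\{0,1\}^J$. Each has the \emph{cells} $c=(j,\sigma)\in\mathcal C\eqdef[J]\times\Sigma$, and we call $j$ the \emph{stage} of $c$. Define
\[
\Omega_{i,c}\eqdef\big\{\omega\in\Omega:\ \omega_{j-1}=\sigma,\ \ \omega_l[h]=b_l\text{ for }1\leq l<j,\ \ \omega_j[h]\neq b_j\big\}.
\]
For a fixed client, these sets are pairwise disjoint. The cell $(j,\sigma)$ of client $(h,b)$ is \emph{marked} if $\sigma=v_{j-1}$ and $b_j=v_j[h]$. If $c$ is marked, then $v\notin\Omega_{i,c}$.

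The variable is $x=(\nu,w_1,\ldots,w_{n_0})$, where $\nu\in\R^\Omega$ and $w_i=(y_{i,c},\xi_{i,c})_{c\in\mathcal C}$, with $y_{i,c}\in\R$ and $\xi_{i,c}\in(\R^Q)^T$. The integer $Q$ is chosen below. Let $X$ be the set where
\[
\nu\text{ is a probability distribution},\qquad y_{i,c}=\nu(\Omega_{i,c})\ \text{ for all }i,c,\qquad\sum_c\|\xi_{i,c}\|^2\leq1\ \text{ for all }i.
\]
Let $\|x\|_i\eqdef\|w_i\|$. On $X$, the vector $(y_{i,c})_c$ is nonnegative and has norm at most $1$. So the squared diameter of $X$ in $\|\cdot\|_i$ is at most $2+4=6$.

We now define the loss of client $i$, omitting $i$ from the notation where possible. For $c\in\mathcal C$ and $s\in[T]$, let $e_{c,s}$ be a uniformly random standard basis vector of the $s$-th block of $(\R^Q)^T$. All these vectors, for all clients, are independent of each other and of $v$. Put $e_{c,T+1}\eqdef0$. Define the affine \emph{pieces}
\[
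P_{c,s}(w)\eqdef y_c-\sqrt T\langle e_{c,s},\xi_c\rangle-\rho-\frac{s\rho}T,\qquad s\in[T+1].
\]
Let $g_c$ be the maximum of $0,P_{c,1},\ldots,P_{c,T}$ and, if $c$ is marked, $P_{c,T+1}$. Set
\begin{equation}\label{eq:env}
f_i(x)\eqdef\min_{\|w'\|\leq2}\Big\{\eta\sum_{c\in\mathcal C}g_c(w')+\frac12\|w'-w_i\|^2\Big\}.
\end{equation}
This is a Moreau envelope, so Assumption~\ref{ass1} holds with $S=6$. The gradient with respect to $w_i$ equals $w_i$ minus the minimizer in \eqref{eq:env}.

\begin{lemma}\label{lem:value}
We have $F^\star=0$. Every $x\in X$ with $\nu(v)\leq\frac12$ satisfies $F(x)\geq\eta/16$.
\end{lemma}

\begin{proof}
Clearly $f_i\geq0$. Let $\nu$ be the point mass at $v$. For each client, at most one cell has $v\in\Omega_{i,c}$, and this cell is unmarked. Put $\xi_c=T^{-1/2}\sum_{s\leq T}e_{c,s}$ for this cell, and $\xi_c=0$ for the others. Then $x\in X$, $\|w_i\|\leq\sqrt2$, and every $g_c$ vanishes at $w_i$. Hence $F^\star=0$.

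Now let $x\in X$ be arbitrary. A marked cell satisfies $g_c(w')\geq y'_c-3\rho$. In \eqref{eq:env}, we drop the constraint and the unmarked cells and minimize coordinatewise, which gives
\[
f_i(x)\geq\eta\sum_{c\text{ marked}}\big(y_{i,c}-3\rho-\eta/2\big)\geq\eta\sum_{c\text{ marked}}(y_{i,c}-4\rho).
\]
For $h\in[H]$, consider the client $i_h\eqdef(h,(v_1[h],\ldots,v_J[h]))$. Its marked cells are $(j,v_{j-1})$ for $j\in[J]$. Let $\omega\neq v$, and let $j$ be the first position where these words differ. Then $\omega\in\Omega_{i_h,(j,v_{j-1})}$ whenever $\omega_j[h]\neq v_j[h]$, which holds for at least a quarter of the $h$. Averaging over $h$ yields
\[
F(x)\geq\eta\Big(\frac{1-\nu(v)}4-4J\rho\Big)=\eta\Big(\frac{1-\nu(v)}4-\frac1{16}\Big).\qedhere
\]
\end{proof}

\subsection{The secret stays hidden}

\begin{lemma}\label{lem:hide}
If $Q$ is large enough in terms of $J$ and $N$, the output of every $N$-round algorithm satisfies $\hat\nu(v)\leq\frac12$ with probability at least $\frac12$.
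\end{lemma}

\begin{proof}
Add idle rounds so that there are $J$ \emph{epochs} of $\tau$ rounds each. We run the algorithm against a surrogate oracle, and show that its answers are likely to be the true ones.

\emph{The surrogate oracle.} Consider a query to a client, and let $w=(y_c,\xi_c)_c$ be the block of the query that belongs to this client. The query \emph{touches} the $m$ cells with the largest $y_c$, ties being broken in a fixed order. Let $k_c$ be the number of queries to this client that have touched $c$, including the present one. In epoch $j$, let $\tilde g_c$ be the maximum of
\begin{itemize}
\item $0$ and the pieces $P_{c,s}$ with $s\leq\min\{k_c,T\}$;
\item the piece $P_{c,T+1}$, if $c$ is marked and its stage is less than $j$.
\end{itemize}
The other pieces of $g_c$ are \emph{omitted}. The surrogate answers with the value and the gradient of \eqref{eq:env} with $g_c$ replaced by $\tilde g_c$. We denote the corresponding minimizer by $\tilde w=(\tilde y_c,\tilde\xi_c)_c$.

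\emph{Three unlikely events.} Let $R\eqdef2+\sqrt{(T+1)|\mathcal C|}$ and $\varepsilon\eqdef\rho/(4RT^{3/2})$. Consider the following events in the surrogate run.
\begin{itemize}
\item[(a)] For some $j\in[J-1]$ and some client, the cell $(j+1,v_j)$ is touched more than $\tau$ times during epochs $1,\ldots,j$.
\item[(b)] The output satisfies $\hat\nu(v)>\frac12$.
\item[(c)] For some query and some cell $c$, either $|\langle e_{c,s},\tilde\xi_c\rangle|>\varepsilon\|\tilde w\|$ for some $s$ with $k_c<s\leq T$, or else $c$ is touched, $k_c\leq T$ and $|\langle e_{c,k_c},\xi_c\rangle|>\varepsilon\|w\|$.
\end{itemize}
The answers in epochs $1,\ldots,j$ depend on $v$ only through $v_1,\ldots,v_{j-1}$. So the queries in these epochs are independent of $v_j$, and the output is independent of $v_J$. There are $n_0mJ\tau$ touches in total. Hence, for each $j$, at most $n_0mJ$ values of $v_j$ cause (a). Given the output, at most one value of $v_J$ allows (b). The probability of (a) or (b) is thus at most
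\[
\frac{n_0mJ^2+1}{|\Sigma|}\leq\big(200\cdot2^{16}J^52^J+1\big)e^{-25J}\leq\big(e^{17+6J}+1\big)e^{-25J}<\frac14.
\]

The vector $e_{c,s}$ is not used until $k_c$ reaches $s$, so it may be drawn at that moment, after the query has been chosen. In each test in (c), the basis vector is therefore uniform conditionally on the vector against which it is tested. At most $\varepsilon^{-2}$ coordinates of a vector exceed $\varepsilon$ times its norm in absolute value. So each test causes (c) with probability at most $1/(Q\varepsilon^2)$. Neither $\varepsilon$ nor the number of tests depends on $Q$, and (c) has probability at most $\frac14$ for large $Q$.

\emph{Outside these events, the surrogate is exact.} Suppose that none of (a), (b), (c) occurs, and fix a query $w$. We claim that $g_c(\tilde w)=\tilde g_c(\tilde w)$ for every $c$.

Since (a) fails, a marked cell of stage $j$ has $k_c\leq2\tau=T$ until the end of epoch $j$. Hence every omitted piece $P_{c,s}$ has $s>k_c$. Since (c) fails and $\|\tilde w\|\leq2\leq R$, such a piece has $\sqrt T|\langle e_{c,s},\tilde\xi_c\rangle|\leq\rho/(4T)$. Therefore,
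\begin{equation}\label{eq:omit}
P_{c,s}(\tilde w)\leq\tilde y_c-\rho-\Big(k_c+\frac34\Big)\frac\rho T\qquad\text{for every omitted piece.}
\end{equation}
The optimality condition for $\tilde w$ reads
\begin{equation}\label{eq:kkt}
(1+\beta)\tilde w=w-\eta\zeta,\qquad\zeta_c=\sum_s\vartheta_{c,s}\big(1,-\sqrt T e_{c,s}\big),
\end{equation}
for some $\beta\geq0$ and $\vartheta_{c,s}\geq0$ with $\sum_s\vartheta_{c,s}\leq1$. In particular, $\|w\|/(1+\beta)\leq2+\eta\|\zeta\|\leq R$. Let $c$ be a cell with an omitted piece.

If $c$ is touched, then $1\leq k_c\leq T$, and $P_{c,k_c}$ is a piece of $\tilde g_c$. By \eqref{eq:kkt}, the orthogonality of the $e_{c,s}$ and the failure of (c),
\[
\sqrt T\langle e_{c,k_c},\tilde\xi_c\rangle\leq\sqrt T\varepsilon R+\eta T=\frac{3\rho}{4T}.
\]
So $P_{c,k_c}(\tilde w)$ is at least the right-hand side of \eqref{eq:omit}.

If $c$ is not touched, we use $\|\tilde w\|\leq2$ to find a touched cell $c'$ with $\tilde y_{c'}\leq2/\sqrt m=\rho/2$. By \eqref{eq:kkt},
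\[
\tilde y_c\leq\frac{y_c}{1+\beta}\leq\frac{y_{c'}}{1+\beta}\leq\tilde y_{c'}+\eta\leq\rho.
\]
So the right-hand side of \eqref{eq:omit} is negative. The claim follows in both cases.

We have $g_c\geq\tilde g_c$ everywhere, with equality at $\tilde w$. Hence $\tilde w$ is also the minimizer in \eqref{eq:env}, and the true value and gradient are those returned by the surrogate. By induction over the rounds, the two runs coincide. As (b) fails, $\hat\nu(v)\leq\frac12$.
\end{proof}

\subsection{Choice of the parameters}

We have $T\leq4N/J$. By Lemmas~\ref{lem:value} and~\ref{lem:hide}, with probability at least $\frac12$,
\[
F(\hat x)-F^\star\geq\frac\eta{16}=\frac1{2^{11}JT^2}\geq\frac{J}{2^{15}N^2}.
\]
If $n\geq400$, we take $J=\min\{N,\lfloor\log_{400}n\rfloor\}$ and give the $n-n_0$ remaining clients $f_i=0$ and $M_i=0$.

If $n<400$, we take $J=1$, so that $n_0=400$. We give one client the average of the $400$ losses and the average of their matrices, and give the others zero. A query to this client is simulated by one round on the original instance. The average has minimum $0$ and is at least $F/400$, so only a constant factor is lost.

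Multiplying all losses and matrices by $S/6$ completes the proof. \qed

\section{Proof of Theorem~\ref{th:strong}}

We keep the conventions stated at the start of Appendix~\ref{app:lower}, now with
\[
\rho\eqdef\sqrt{\delta/\kappa}\geq\frac1\kappa,\qquad J\eqdef\Big\lfloor\frac1{18\rho\,\kappa^{2^{-a}}}\Big\rfloor\leq\frac\kappa{18},\qquad K\eqdef\lceil\kappa^5\rceil,\qquad\Sigma\eqdef[K]^a.
\]
Thus a symbol is a string of $a$ letters. We may assume $J\geq1$, since otherwise the claim about algorithms is vacuous.

\subsection{The instance}

A client is a triple $i=(j,b,u)$, where $j\in[J]$, $b\in\Sigma$, and $u$ is a possibly empty string of fewer than $a$ letters. There are at most $JaK^{2a-1}\leq\kappa^{12a}$ clients. For $k\in[K]$, let
\[
\Omega_{i,k}\eqdef\{\omega\in\Omega:\ \omega_{j-1}\text{ begins with }uk,\ \ \omega_j\neq b\}.
\]
For a fixed client, these sets are pairwise disjoint. The letter $k$ is \emph{marked} for client $i$ if $b=v_j$ and $v_{j-1}$ begins with $uk$. A client has at most one marked letter, and $v\notin\Omega_{i,k}$ if $k$ is marked.

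The variable is $x=(\nu,(y_i)_i)$ with $y_i\in\R^K$. Let $X$ be the set where $\nu$ is a probability distribution on $\Omega$ and $y_{i,k}=\nu(\Omega_{i,k})$ for all $i,k$. Let $B_i$ be the unit ball of $\R^K$, intersected with $\{y:y_k\leq\rho\}$ if client $i$ has a marked letter $k$. Define
\[
f_i(x)\eqdef1+\frac12\|y_i\|^2-\frac12\sum_{k=1}^Ky_{i,k}+\frac\kappa4\dist^2(y_i,B_i),\qquad\|x\|_i^2\eqdef\kappa\|y_i\|^2.
\]
As a function of $y_i$, this loss is $1$-strongly convex and $(1+\kappa/2)$-smooth, and $1+\kappa/2\leq\kappa$. On $X$ we have $\|y_i\|^2\leq\sum_ky_{i,k}\leq1$. Since $0\in B_i$, it follows that $\frac12\leq f_i\leq1+\frac\kappa4$ on $X$. Thus Assumptions~\ref{ass1} and~\ref{ass2} hold, with $S=2\kappa$.

If $\nu$ is the point mass at $v$, every $y_i$ is zero or the basis vector of an unmarked letter, so $f_i(x)=1$. Hence $F^\star\leq1$.

\begin{lemma}\label{lem:mass}
If $x\in X$ and $F(x)\leq1+\delta$, then $\nu(v)\geq\frac12$.
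\end{lemma}

\begin{proof}
Fix $j\in[J]$. For $0\leq l\leq a$, let $u_l$ consist of the first $l$ letters of $v_{j-1}$, and let
\[
q_l\eqdef\nu\{\omega:\ \omega_{j-1}\text{ begins with }u_l,\ \ \omega_j\neq v_j\}.
\]
For $l<a$, the coordinates of the client $(j,v_j,u_l)$ sum to $q_l$, and its marked coordinate equals $q_{l+1}$. Its loss is at most $1+\delta$, so
\[
\frac\kappa4(q_{l+1}-\rho)_+^2\leq\delta+\frac{q_l}2.
\]
Using $\delta/\kappa=\rho^2$ and $1/\kappa\leq\rho$, we obtain $q_{l+1}\leq3\rho+\sqrt{2\rho q_l}$. We have $q_0\leq1\leq\rho\kappa$ and $3+\sqrt{18}\leq9$, so induction gives $q_l\leq9\rho\,\kappa^{2^{-l}}$. In particular,
\[
\nu\{\omega:\ \omega_{j-1}=v_{j-1},\ \omega_j\neq v_j\}=q_a\leq\frac1{2J}.
\]
Every $\omega\neq v$ belongs to one of these $J$ sets, namely the one for the first position where it differs from $v$. Summing over $j$ proves the lemma.
\end{proof}

\subsection{The secret stays hidden}

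Let $N<J$. In round $t\in[N]$, let a surrogate oracle answer with $B_i$ replaced by the whole unit ball for all clients $(j,b,u)$ with $j>t$. Its answers in rounds $1,\ldots,t$ depend only on $v_1,\ldots,v_t$. So the queries of round $t$ depend only on $v_1,\ldots,v_{t-1}$, and the output is independent of $v_J$.

In round $t$, the surrogate can only be wrong for a client $(j,v_j,u_l)$ with $j>t$ and $l<a$, where $u_l$ consists of the first $l$ letters of $v_{j-1}$. Fix such $t,j,l$, and condition on $v_1,\ldots,v_{t-1}$, $v_j$ and $u_l$. This determines the client and its query. Since $j-1\geq t$, its marked letter is still uniform in $[K]$.

The projection of the queried block onto the unit ball has at most $\rho^{-2}\leq\kappa^2$ coordinates larger than $\rho$. Unless the marked letter is among them, this projection lies in $B_i$. It is then also the projection onto $B_i$, so the surrogate value and gradient are exact. By a union bound over $t,j,l$, the true and surrogate runs differ with probability at most $J^2a\kappa^2/K\leq1/324$.

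The surrogate output is independent of $v_J$, so it satisfies $\hat\nu(v)\geq\frac12$ with probability at most $2/|\Sigma|\leq1/512$. Therefore, with probability greater than $\frac12$, the true output has $\hat\nu(v)<\frac12$. By Lemma~\ref{lem:mass}, it then satisfies $F(\hat x)>1+\delta\geq(1+\delta)F^\star$. \qed

\end{document}
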